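# One Threshold-Triggered Trade Is Enough: Correlation Estimation for Illiquid Assets from High-frequency Prices of Liquid Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Available estimators of the dependence between a liquid and an illiquid asset require the number $m$ of illiquid trades to diverge, and their errors are of order at least $m^{-1/2}$. We show that both restrictions disappear for correlations when the illiquid asset trades each time its efficient price leaves an unknown band. Our estimator averages the liquid returns just before each trade and uses only the times and directions of the illiquid trades. Suppose that prices are continuous Itô processes with bounded, nondegenerate and $\alpha$-Hölder volatility, and that liquid prices are observed at frequency $n$, with noise and without synchronization. Then the co-volatility per unit of illiquid volatility, averaged over the trade times, is estimated at the rate $(m\log n)^{-1/2}$ whenever $1\le m\le n^b$ and $b<\alpha<1/2$. In particular, one trade gives consistency. In a latent factor model with many liquid assets and accurate inputs from them, matrix completion then recovers the entries of the illiquid block of the factor volatility matrix, up to diagonal scaling. In a Brownian benchmark with $m\le n^b$ and $b<1/2$, the minimax mean squared error for the correlation is asymptotic to $\pi/\{m\log(n/m^2)\}$, and our estimator attains it. The lower bound rests on a sharp Fisher information inequality for log-concave observation schemes.

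**JEL classification:** C13, C14, C58.

**Key words and phrases:** Bessel process, endogenous sampling, factor model, Fisher information, illiquidity, matrix completion, minimax risk.

## 1 Introduction

High-frequency data allow accurate measurement of the co-movement of actively traded assets. Micro-structural noise and non-synchronized trading can be handled by several methods (Hayashi and Yoshida, 2005; Christensen et al., 2010; Barndorff-Nielsen et al., 2011), and efficiency bounds are known when the trading times are independent of the prices (Bibinger et al., 2014). Illiquid assets remain difficult, because the accuracy of these methods is governed by the less active asset of each pair.

Fan and Kim (2019) proposed to let the liquid assets carry the burden. They discard the co-volatilities between illiquid assets and reconstruct them from the other blocks of a low-rank matrix, by structured matrix completion (Cai et al., 2016). Their gain comes from a postulated loss of observations in synchronization. The error of the completed block is still of order $m^{-1/4}$, where $m$ is the number of illiquid trades, however fast the liquid assets trade. Completion has also been used to synchronize the returns themselves (Kong et al., 2025).

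A leading explanation of infrequent trading is that a trade occurs only when the efficient price has moved enough to cover a cost (Lesmond et al., 1999). Trading times are then exit times of the price. Such times have been studied by Fukasawa (2010), Robert and Rosenbaum (2012), Koike (2014), and Potiron and Mykland (2017). In these papers $m$ diverges and the rate is at best $m^{-1/2}$.

How much can liquid assets tell us about an asset that hardly trades? We show that under threshold-triggered trading the time of a single trade, together with the liquid prices, reveals the correlation. Each trade is worth a number of synchronized observations proportional to the logarithm of the *liquid* sampling frequency. We establish three results.

1. For continuous Itô prices with Hölder volatility, unknown thresholds and noisy liquid prices, we construct an estimator with rate $(m\log n)^{-1/2}$. It is valid from $m=1$ up to a power of $n$ (Theorem 3.1).
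2. Given accurate inputs from many liquid assets, one trade per illiquid asset suffices to complete the illiquid block of the factor volatility matrix, up to diagonal scaling (Theorem 4.1).
3. In a Brownian benchmark, the estimator is minimax with the exact constant (Theorem 5.2). The proof identifies the effective number of synchronized observations of any log-concave observation scheme (Theorem 5.1).

For fixed $m$, the illiquid assets alone do not permit consistent estimation in the benchmark (Proposition 5.3). The route through the liquid assets, which Fan and Kim (2019) advocated, is then necessary.

The probabilistic mechanism is classical: seen backwards from a hitting time, Brownian motion is a three-dimensional Bessel process (Williams, 1974). Benjamini and Shamov (2016) used this fact to prove that the time of hitting a Brownian barrier has a singular law given the barrier; see also Krylov (2013). The same square-root shape appears in the spike-triggered average of a model neuron (Paninski, 2006). In distributed estimation, Hadar and Shayevitz (2019) showed that the index of an extreme observation in an independent sequence is highly informative about a correlation. Our contributions are the estimation theory, the exact minimax risk and the information inequality.

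The results have limits. All trades are assumed to be threshold-triggered, the gain per trade is logarithmic, and it does not extend to the volatility level of the illiquid asset.

Section 2 describes the model. Section 3 introduces the estimator, and Section 4 applies it to large matrices. Section 5 studies optimality, and Section 6 contains the proofs.

## 2 Model set-up

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathbf A^+$ for the Moore–Penrose inverse. Positive constants $C$ and $c_0$ do not depend on $n$ and may change between lines. The processes, the number of trades and the tuning parameters may all depend on $n$.

Let $\mathbf X(t)\in\mathbb R^d$, with $d$ fixed, be the efficient log-prices of liquid assets, and let $Z(t)$ be that of an illiquid asset. The pair $(\mathbf X,Z)$ is a continuous Itô process on $[0,\infty)$, adapted to a filtration $(\mathcal F_t)$. It has drift $\boldsymbol\mu(t)$ and spot volatility matrix $\boldsymbol\gamma(t)$, with blocks $\boldsymbol\gamma_{XX}$, $\boldsymbol\gamma_{XZ}$ and $\gamma_{ZZ}$. Define
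$$
\mathbf a(t)=\boldsymbol\gamma_{XZ}(t)/\sqrt{\gamma_{ZZ}(t)},\qquad 
\boldsymbol\Omega(t)=\boldsymbol\gamma_{XX}(t)-\mathbf a(t)\mathbf a(t)^\top .
$$
The $k$-th entry of $\mathbf a$ is the spot correlation between $X_k$ and $Z$, multiplied by the spot standard deviation of $X_k$. The latter involves liquid data only.

The $k$-th liquid asset is observed at its own times $0=t_{k,0}<t_{k,1}<\cdots$ as
$$
Y_k(t_{k,l})=X_k(t_{k,l})+\epsilon_{k,l}.
$$
We denote the vector of previous-tick prices by $\mathbf Y(t)$, with $\mathbf Y(t)=\mathbf Y(0)$ for $t<0$.

The illiquid asset trades at the times
$$
\tau_0=0,\qquad \tau_j=\inf\{t>\tau_{j-1}:Z(t)\notin(z_j^-,z_j^+)\},\qquad j=1,\dots,m, \tag{2.1}
$$
where the thresholds $z_j^\pm$ are unknown. We observe a time stamp $\tilde\tau_j$ and the direction $s_j$, which is $1$ for an exit at $z_j^+$ and $-1$ for an exit at $z_j^-$. Transaction prices of the illiquid asset are not needed. The parameter of interest is
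$$
\bar{\mathbf a}=\frac1m\sum_{j=1}^m\mathbf a(\tau_j).
$$

## 3 Co-volatility estimation

### 3.1 Trade-anchored pre-averaging

Over the last $u$ units of time before a trade, the liquid return has mean close to $s_j\mathbf a\sqrt{8u/\pi}$ and standard deviation of order $\sqrt u$. The signal-to-noise ratio is therefore the same at every small time scale. The following weight pools these scales.

**Definition 1.** *For bandwidths $0<\delta<\Delta<1$, let $L=\log(\Delta/\delta)$ and*
$$
g(u)=\min(u/\delta,1)\,\{(u\vee\delta)^{-1/2}-\Delta^{-1/2}\}\,\mathbf 1(0\le u\le\Delta).
$$
*The trade-anchored estimator is*
$$
\widehat{\mathbf a}=\frac1{m\psi}\sum_{j=1}^m\boldsymbol\xi_j,\qquad 
\boldsymbol\xi_j=s_j\int_0^\Delta g'(u)\,\mathbf Y(\tilde\tau_j-u)\,du, \tag{3.1}
$$
*where*
$$
\psi=\sqrt{2/\pi}\int_0^\Delta g(u)u^{-1/2}du=\sqrt{2/\pi}\,\Big\{L-\tfrac43\big(1-\sqrt{\delta/\Delta}\big)\Big\}.
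$$

The $k$-th entry of $\boldsymbol\xi_j$ equals $s_j\sum_l g(\tilde\tau_j-t_{k,l})\{Y_k(t_{k,l})-Y_k(t_{k,l-1})\}$. It is a pre-averaged return whose window ends at the trade.

### 3.2 Asymptotic properties

Let $\ell=\log(1/\delta)$, and fix constants $M\ge1$ and $\alpha\in(0,1/2)$.

**Assumption 1.**

*(a) $|\boldsymbol\mu(t)|\le M$ and $M^{-1}\mathbf I\le\boldsymbol\gamma(t)\le M\mathbf I$. For every $T$, the $\alpha$-Hölder seminorm of $\boldsymbol\gamma$ on $[0,T]$ is $O_P(1)$.*

*(b) The thresholds $z_j^\pm$ are $\mathcal F_{\tau_{j-1}}$-measurable. Both $z_j^+-Z(\tau_{j-1})$ and $Z(\tau_{j-1})-z_j^-$ lie in $[M^{-1}m^{-1/2},Mm^{-1/2}]$.*

*(c) All gaps $t_{k,l}-t_{k,l-1}$ and all errors $|\tilde\tau_j-\tau_j|$ are at most $h$. Given the prices and all the times, the noises are independent, with mean zero and variance at most $\eta^2$.*

*(d) $L\to\infty$, $\;m\Delta^{2\alpha}\ell^4\to0$, and $\;mh\log(1/h)+\eta\sqrt h=O(\delta)$.*

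**Remark 1.** Leverage effects and rough volatility are allowed. The thresholds may be asymmetric and may change at every trade, as in the uncertainty zones model of Robert and Rosenbaum (2012). Their scaling gives $E\tau_m\le C$, so the observation period stays bounded in probability. For $h\asymp1/n$, bounded $\eta$ and $m\le n^b$ with $b<\alpha$, condition (d) holds with $\delta=n^{-1/2}$ and $\Delta=(m\ell^5)^{-1/(2\alpha)}$. Then $L\asymp\log n$.

To state the limit law, let $R$ be a three-dimensional Bessel process started at zero, and put
$$
v=\frac\pi4\int_0^\infty \mathrm{Cov}\{R(1),e^{x/2}R(e^{-x})\}\,dx,\qquad 
\mathbf V(t)=\frac\pi2\boldsymbol\Omega(t)+v\,\mathbf a(t)\mathbf a(t)^\top .
$$
The proof shows that $1/3\le v\le3\pi/4-2<0.36$.

**Theorem 3.1.** *Under the model (2.1) and Assumption 1,*
$$
\widehat{\mathbf a}-\bar{\mathbf a}=O_P\{(mL)^{-1/2}\}.
$$
*Let $\bar{\mathbf V}=m^{-1}\sum_j\mathbf V(\tau_j)$. If $m=1$, or if $\bar{\mathbf V}$ converges in probability to a nonrandom matrix, then*
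$$
\sqrt{mL}\;\bar{\mathbf V}^{-1/2}(\widehat{\mathbf a}-\bar{\mathbf a})\xrightarrow{d}N(0,\mathbf I_d).
$$

**Remark 2.** For $m=1$ the target is the spot quantity $\mathbf a(\tau_1)$, so no constancy of correlations or betas is required. Since $\mathbf V\le(\pi/2)\boldsymbol\gamma_{XX}$, the liquid volatility alone bounds the asymptotic variance.

## 4 Large volatility matrix estimation

Now let there be $p_1$ liquid assets and any number of illiquid assets, following the latent factor model
$$
dX_i(t)=\mu_i(t)dt+\boldsymbol\beta_i^\top d\mathbf F(t)+dE_i(t). \tag{4.1}
$$
Here $\mathbf F\in\mathbb R^r$, with $r$ fixed, and $\mathbf E=(E_i)$ are orthogonal continuous martingales with spot volatility matrices $\boldsymbol\Lambda(t)$ and $\boldsymbol\varsigma(t)$. The factor volatility matrix has entries
$$
\Theta_{ik}=\boldsymbol\beta_i^\top\Big\{\int_0^1\boldsymbol\Lambda(t)dt\Big\}\boldsymbol\beta_k .
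$$
Let $\mathbf B_1$ be the $p_1\times r$ loading matrix of the liquid assets. Illiquid asset $i$ has spot variance $\gamma_{ii}$ and $m_i$ trades $\tau_{ij}$. Let $\boldsymbol\xi_{ij}\in\mathbb R^{p_1}$ be the statistic in (3.1) for its $j$-th trade.

Given estimators $\widehat{\mathbf B}_1$ and $\widehat{\boldsymbol\Lambda}(t)$ computed from the liquid assets, we complete the illiquid block by
$$
\widehat{\boldsymbol\beta}_i=\frac1{m_i\psi}\sum_{j=1}^{m_i}\widehat{\boldsymbol\Lambda}(\tilde\tau_{ij})^{+}\,\widehat{\mathbf B}_1^+\,\boldsymbol\xi_{ij},\qquad
\widehat S_{ik}=\widehat{\boldsymbol\beta}_i^\top\Big\{\int_0^1\widehat{\boldsymbol\Lambda}(t)dt\Big\}\widehat{\boldsymbol\beta}_k .
$$

**Assumption 2.**

*(a) $|\mu_i|$, $|\boldsymbol\beta_i|$ and $\|\boldsymbol\varsigma(t)\|$ are at most $M$, and $\mathbf B_1^\top\mathbf B_1\ge(p_1/M)\mathbf I$.*

*(b) For each illiquid asset $i$, Assumption 1 holds with $m=m_i$, with the pair $(\mathbf F,X_i)$ in part (a), and with the $p_1$ liquid assets in part (c).*

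*(c) There is a possibly random matrix $\mathbf H$ with $\|\mathbf H\|+\|\mathbf H^{-1}\|=O_P(1)$ such that, for every $T$,*
$$
p_1^{-1/2}\|\widehat{\mathbf B}_1-\mathbf B_1\mathbf H^{-1}\|+\sup_{t\le T}\|\widehat{\boldsymbol\Lambda}(t)-\mathbf H\boldsymbol\Lambda(t)\mathbf H^\top\|=O_P(\varpi_n),
$$
*where $\sqrt\ell\,(\varpi_n+p_1^{-1/2})\to0$.*

**Remark 3.** Part (a) contains the spanning and pervasive conditions of Fan and Kim (2019). Part (c) concerns liquid data only. Local principal component methods provide estimators of this kind under their own conditions; see Kong (2018) and Chen et al. (2020).

**Theorem 4.1.** *Under the model (4.1) and Assumption 2, let $w_i=m_i^{-1}\sum_j\gamma_{ii}(\tau_{ij})^{-1/2}$. For any illiquid assets $i$ and $k$,*
$$
\widehat S_{ik}-w_iw_k\Theta_{ik}=O_P\Big\{(m_iL)^{-1/2}+(m_kL)^{-1/2}+\sqrt\ell\,(\varpi_n+p_1^{-1/2})\Big\}.
$$

**Remark 4.** The scales $w_i$ cancel in $\widehat S_{ik}/(\widehat S_{ii}\widehat S_{kk})^{1/2}$. If the loadings are bounded away from zero, this ratio estimates the factor correlation $\Theta_{ik}/(\Theta_{ii}\Theta_{kk})^{1/2}$ at the same rate, under stochastic volatility. If the spot variances are constant and the idiosyncratic parts of the illiquid assets are uncorrelated, then $w_iw_k\Theta_{ik}$, $i\ne k$, is the correlation of the two assets. With one trade per asset and the bandwidths of Remark 1, the rate is $(\log n)^{-1/2}$ as soon as $\varpi_n+p_1^{-1/2}=O(1/\log n)$.

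## 5 Optimality

### 5.1 The effective number of synchronized observations

Let $\mathbf x\sim N(0,\mathbf I_k)$ represent the illiquid asset, and suppose that we see only a record $\mathcal T$ of it.

**Definition 2.** *The record $\mathcal T$ is log-concave if, almost surely, the law of $\mathbf x$ given $\mathcal T$ is a weak limit of laws having a log-concave density with respect to $N(0,\mathbf I_k)$. Its effective sample size is*
$$
N=E\,|E(\mathbf x\mid\mathcal T)|^2 .
$$

Examples include linear measurements, rounded prices and, as shown in Section 6, the trades of a Brownian price in (2.1) with fixed band width. The liquid asset is represented by
$$
\mathbf y=\rho\,\mathbf x+\sqrt{1-\rho^2}\,\mathbf x',
$$
where $\mathbf x'\sim N(0,\mathbf I_k)$ is independent of $(\mathbf x,\mathcal T)$.

**Theorem 5.1.** *For a log-concave record and $|\rho|<1$, the Fisher information about $\rho$ in $(\mathbf y,\mathcal T)$ satisfies*
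$$
N\le I(\rho)\le N\,\frac{1+\rho^2}{(1-\rho^2)^2}. \tag{5.1}
$$
*Every estimator satisfies $\sup_{|\rho|<1}E(\widehat\rho-\rho)^2\ge(N+15\sqrt N+40)^{-1}$.*

**Remark 5.** The right side of (5.1) is the information in $N$ synchronized normal pairs. It is attained when $\mathcal T$ consists of $N$ coordinates of $\mathbf x$. Neither bound depends on $k$, and they coincide at $\rho=0$. Thus $N$ plays the role that the refresh-time count plays in Fan and Kim (2019), but it can far exceed the number of trades.

### 5.2 The minimax risk

In the *benchmark model*, $Z$ and $Z^\perp$ are independent standard Brownian motions and $X=\rho Z+\sqrt{1-\rho^2}Z^\perp$. We observe $X(l/n)+\epsilon_l$, $l=0,1,\dots$, with independent $N(0,\eta^2)$ noises and fixed $\eta>0$. The thresholds are $z_j^\pm=Z(\tau_{j-1})\pm m^{-1/2}$, and $(\tau_j,s_j)_{j\le m}$ is observed exactly. The prices $Z(\tau_j)$ are therefore known as well.

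**Theorem 5.2.** *In the benchmark model, let $1\le m\le n^b$ for a fixed $b<1/2$. Then, as $n\to\infty$,*
$$
\inf_{\widehat\rho}\sup_{|\rho|<1}E(\widehat\rho-\rho)^2=\frac{\pi+o(1)}{m\log(n/m^2)}.
$$
*The bound is attained by the estimator (3.1) with $\delta=n^{-1/2}$ and $\Delta=(m\ell^5)^{-1}$, truncated to $[-1,1]$. This estimator uses neither the thresholds nor $\eta$.*

**Remark 6.** No other trading rule can improve the order $m\log n$ through time stamps and directions. On a clock with $n$ ticks, these carry at most $m\log_2(2n)$ bits. Hadar et al. (2019, Theorem 2) show that $k$ bits about one of two correlated Gaussian sequences leave a worst-case risk of at least $(1+o(1))/(2k\log2)$.

The last result shows that both endogenous timing and the liquid asset are needed, and that the volatility level does not share the gain.

**Proposition 5.3.**

*(a) Suppose that in the benchmark model $Z$ is instead observed exactly at $m$ times independent of the prices and noises. Then, for every $n$, the minimax risk is at least $(m+15\sqrt m+40)^{-1}$.*

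*(b) Suppose that two standard Brownian prices with correlation $\rho$ both follow the benchmark trading rule, and that only their first $m$ trades are observed. The laws of the data for different $\rho\in(-1,1)$ are mutually absolutely continuous.*

*(c) In the benchmark model with $m=1$, keep $\rho$ and the thresholds fixed, and multiply $Z$ by a volatility parameter. The laws of $(X,\tau_1,s_1)$ for two values of this parameter are not mutually singular, even if the whole path of $X$ is observed.*

## 6 Proofs

We take $n$ large throughout, and repeatedly use
$$
\int g'=0,\quad |g'(u)|\le(u\vee\delta)^{-3/2},\quad \int|g'|\le2\delta^{-1/2},\quad \int g'^2\le2\delta^{-2}. \tag{6.1}
$$
For a process $\mathbf U$, let
$$
\omega_T(\mathbf U)=\sup\frac{|\mathbf U(t)-\mathbf U(t-u)|}{\sqrt{u\log(1/u)}},
$$
where the supremum is over $0<u\le1/4$ and $u\le t\le T$. Note that $u\log(1/u)\le(u\vee\delta)\ell$ in this range.

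**Lemma 6.1.** *Let $\mathbf U$ be a continuous Itô process of fixed dimension with bounded drift and spot volatility. Then $E\omega_T(\mathbf U)^2\le C_T$. If $\mathbf G$ is bounded and adapted, with $\alpha$-Hölder seminorm $O_P(1)$ on $[0,T]$, then uniformly over the same $t$ and $u$,*
$$
\Big|\int_{t-u}^t\mathbf G\,d\mathbf U-\mathbf G(t)\{\mathbf U(t)-\mathbf U(t-u)\}\Big|\le O_P(1)\,u^{1/2+\alpha}\sqrt{\log(1/u)}.
$$

**Proof.** A continuous local martingale $J$ started at zero satisfies $P(\sup|J|\ge x,\langle J\rangle\le y)\le2e^{-x^2/(2y)}$. Consider an interval $[t_0,t_0+2^{1-q}]$ with $t_0\in2^{-q}\mathbb N$. Apply the inequality there to the martingale parts of $\mathbf U-\mathbf U(t_0)$ and $\int_{t_0}\{\mathbf G-\mathbf G(t_0)\}d\mathbf U$. Take $y=C2^{-q}$ for the first. For the second take $y=CK^2 2^{-q(1+2\alpha)}$, on the event that the Hölder seminorm is at most $K$.

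With $x=x_0\sqrt{qy}$ and $x_0\ge2$, the probabilities summed over $t_0$ and $q\ge2$ are at most $C_Te^{-x_0^2/2}$. Every interval with length in $(2^{-q-1},2^{-q}]$ lies in one of these intervals. The drift terms are of smaller order. Replacing $\mathbf G(t_0)$ by $\mathbf G(t)$ costs at most $CK2^{-q\alpha}|\mathbf U(t)-\mathbf U(t-u)|$. ■

**Proof of Theorem 3.1.**

*Step 1: exit times.* Suppose that $Z$ has drift bounded by $K\ge1$ and starts in an interval of length $w\le2M$, at distance $y$ from its boundary. Apply Itô's formula to $\int_0^{D}(e^{2KM(w/2-x)}-1)dx$, where $D$ is the current distance to the boundary. The resulting drift is at most $-1$, so the expected exit time is at most $Cyw$. In particular $E\tau_m\le C$. Bounds that are $O_P(1)$ on every $[0,T]$ are thus $O_P(1)$ on $[0,\tau_m+1]$.

Put $\lambda=\sqrt\Delta\,\ell$, so that $m\lambda^2\to0$. Let $\sigma_j$ be the first time after $\tau_{j-1}$ at which $Z$ is within $\lambda$ of $z_j^-$ or $z_j^+$. The same bound gives
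$$
E\sum_j(\tau_j-\sigma_j)\le C\sqrt m\,\lambda\to0. \tag{6.2}
$$
By the exponential martingale inequality, all durations $\tau_j-\tau_{j-1}$ exceed $3\Delta$, except with probability at most $2me^{-c_0/(m\Delta)}\le Ce^{-c_0\ell^2}$. Here we used $m\le e^\ell$. We work on this event. Since $h\le\Delta$, the windows $[\tilde\tau_j-\Delta,\tilde\tau_j]$ are then disjoint and contained in $(0,\infty)$.

*Step 2: observation errors.* Let $\boldsymbol\xi_j^0=s_j\int g'(u)\mathbf X(\tau_j-u)du$. Stale prices and time stamp errors shift the argument of $\mathbf X$ by at most $2h$. By Lemma 6.1 and (6.1), their total contribution to $\sum_j(\boldsymbol\xi_j-\boldsymbol\xi_j^0)$ is $O_P\{m\sqrt{h\log(1/h)/\delta}\}$.

The coefficient of $\epsilon_{k,l}$ is the integral of $\sum_js_jg'(\tilde\tau_j-t)$ over $[t_{k,l},t_{k,l+1})$. By the Cauchy–Schwarz inequality and disjointness, the noise has conditional variance at most $2\eta^2hm\delta^{-2}$ in each coordinate. Assumption 1(d) therefore gives
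$$
\sum_j(\boldsymbol\xi_j-\boldsymbol\xi_j^0)=O_P(\sqrt m). \tag{6.3}
$$

*Step 3: freezing the coefficients.* Define $\mathbf U=(Z,\mathbf Z^\perp)$ and $\boldsymbol\Phi=(\mathbf a,\boldsymbol\Omega^{1/2})$, where
$$
d\mathbf Z^\perp=\gamma_{ZZ}^{1/2}\boldsymbol\Omega^{-1/2}(d\mathbf X-\boldsymbol\gamma_{XZ}\gamma_{ZZ}^{-1}dZ).
$$
Then $\mathbf U$ has bounded drift and spot volatility matrix $\gamma_{ZZ}\mathbf I_{d+1}$, and $d\mathbf X=\gamma_{ZZ}^{-1/2}\boldsymbol\Phi\,d\mathbf U$. The coefficients are Lipschitz functions of $\boldsymbol\gamma$. Put
$$
e_j=(\tau_j-\sigma_j+\Delta)^\alpha,\qquad 
\boldsymbol\chi_j=s_j\gamma_{ZZ}(\sigma_j)^{-1/2}\int g'(u)\mathbf U(\tau_j-u)du .
$$
By Lemma 6.1 and (6.1), freezing the coefficient at $\tau_j$ changes $\boldsymbol\xi_j^0$ by $O_P(\Delta^\alpha\sqrt\ell)$. Also $|\boldsymbol\chi_j|\le O_P(1)L\sqrt\ell$. Moving the coefficient from $\tau_j$ to $\sigma_j$, we obtain, uniformly in $j$,
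$$
|\boldsymbol\xi_j^0-\boldsymbol\Phi(\sigma_j)\boldsymbol\chi_j|\le O_P(1)\,e_jL\sqrt\ell. \tag{6.4}
$$

*Step 4: time reversal.* Use Girsanov's theorem to remove the drift of $\mathbf U$ on $\bigcup_j[\sigma_j,\tau_j]$ only, and call the new measure $Q$. The density process stopped at $\tau_m$ has terminal mean one, because the bound $E\tau_m\le C$ holds under any bounded drift. By (6.2), the Kullback–Leibler divergence of $P$ from $Q$ tends to zero, and hence so does their total variation distance. It suffices to work under $Q$.

Let $A_j(t)=\int_{\sigma_j}^t\gamma_{ZZ}(u)du/\gamma_{ZZ}(\sigma_j)$. By Lévy's characterization,
$$
\gamma_{ZZ}(\sigma_j)^{-1/2}\{\mathbf U(t)-\mathbf U(\sigma_j)\}=\mathbf W_j(A_j(t)),\qquad\sigma_j\le t\le\tau_j,
$$
for a $(d+1)$-dimensional Brownian motion $\mathbf W_j$ independent of $\mathcal F_{\sigma_j}$. The time $\nu_j=A_j(\tau_j)$ is the exit time of its first coordinate from an $\mathcal F_{\sigma_j}$-measurable interval $(-b_-,b_+)$. Here $\lambda':=\lambda/\sqrt M\le\min(b_-,b_+)\le\lambda\sqrt M$. Brownian passage times have finite moments of order $\alpha<1/2$, so $E_Qe_j\le C\lambda^{2\alpha}$. By Assumption 1(d),
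$$
L\sqrt\ell\sum_je_j=O_P(mL\Delta^\alpha\ell^{1/2+2\alpha})=o_P(\sqrt{mL}). \tag{6.5}
$$

Consider the reversed path $\widetilde{\mathbf W}_j(w)=s_j\{\mathbf W_j(\nu_j)-\mathbf W_j(\nu_j-w)\}$, stopped when its first coordinate reaches $\lambda'$. We claim that, given $\mathcal F_{\sigma_j}$, it has the law of $(R,\mathbf W^\perp)$ stopped when $R$ reaches $\lambda'$. Here $\mathbf W^\perp$ is a $d$-dimensional Brownian motion independent of $R$.

Williams (1974) shows the following. If a Brownian motion $W$ first hits $b_+$ at time $\nu$, then $\{b_+-W(\nu-w)\}_{w\le\nu}$ is distributed as $R$ run until its last visit to $b_+$. The event $s_j=1$ says that this path stays below $b_++b_-$. It depends only on the part after the first passage at $\lambda'$, which is independent of the earlier part by the strong Markov property. The case $s_j=-1$ is symmetric. The other coordinates of $\mathbf W_j$ are independent of the first, so their reversals are Brownian motions. This proves the claim.

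The stopped paths are $\mathcal F_{\tau_j}$-measurable. Continue them independently on an extension of the probability space, keeping the notation $\widetilde{\mathbf W}_j$. We obtain independent copies of $(R,\mathbf W^\perp)$. The $j$-th copy is independent of $\mathcal F_{\sigma_j}$ and the earlier copies jointly. Except with probability $Cme^{-c_0\ell^2}$, no path is stopped before time $M^2\Delta$. Define
$$
\boldsymbol\zeta_j=-\int g'(w)\widetilde{\mathbf W}_j(w)dw,\qquad E\boldsymbol\zeta_j=(\psi,0,\dots,0)^\top,
$$
where the mean follows from $ER(w)=\sqrt{8w/\pi}$.

Let $w_j(u)=\nu_j-A_j(\tau_j-u)$, with inverse $u_j$. On the event just described,
$$
\boldsymbol\chi_j=-\int g'(u_j(w))u_j'(w)\widetilde{\mathbf W}_j(w)dw .
$$
The derivative $u_j'$ lies in $[M^{-2},M^2]$ and equals $1+O_P(1)e_j$, uniformly in $j$ and $w$. The kernels of $\boldsymbol\chi_j$ and $\boldsymbol\zeta_j$ thus differ by at most $O_P(1)e_j(w\vee\delta)^{-3/2}$, except between $\delta$ and $w_j(\delta)$, and between $\Delta$ and $w_j(\Delta)$. These two intervals have lengths $O_P(1)e_j\delta$ and $O_P(1)e_j\Delta$, and the kernels are bounded on them by $C(w\vee\delta)^{-3/2}$.

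Lemma 6.1 for $\mathbf U$ gives $|\widetilde{\mathbf W}_j(w)|\le O_P(1)\sqrt{(w\vee\delta)\ell}$ for $w\le M^2\Delta$. Hence $|\boldsymbol\chi_j-\boldsymbol\zeta_j|\le O_P(1)e_jL\sqrt\ell$. With (6.4) and (6.5),
$$
\sum_j|\boldsymbol\xi_j^0-\boldsymbol\Phi(\sigma_j)\boldsymbol\zeta_j|=o_P(\sqrt{mL}). \tag{6.6}
$$
Write $\bar{\boldsymbol\zeta}_j=\boldsymbol\zeta_j-E\boldsymbol\zeta_j$. Combining (6.3), (6.5), (6.6) and $|\mathbf a(\tau_j)-\mathbf a(\sigma_j)|\le O_P(1)e_j$ yields
$$
m\psi(\widehat{\mathbf a}-\bar{\mathbf a})=\sum_j\boldsymbol\Phi(\sigma_j)\bar{\boldsymbol\zeta}_j+o_P(\sqrt{mL}). \tag{6.7}
$$

*Step 5: the limit law.* Write $R$ as the norm of a three-dimensional Brownian motion and substitute $w=e^{-x}$. The part of $\bar{\boldsymbol\zeta}_j$ from $w\le\delta$ is $O_P(1)$ by scaling. The rest has the law of
$$
\frac12\int_0^L\big(|\mathbf O(x)|-\sqrt{8/\pi},\ \mathbf O^\perp(x)\big)\,dx .
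$$
Here $\mathbf O\in\mathbb R^3$ and $\mathbf O^\perp\in\mathbb R^d$ have independent stationary Ornstein–Uhlenbeck coordinates with covariance $e^{-|x-x'|/2}$. This process has a spectral gap, so the central limit theorem for additive functionals applies (Bhattacharya, 1982). It gives
$$
L^{-1/2}\bar{\boldsymbol\zeta}_j\xrightarrow{d}N(0,\mathbf D),\qquad\mathbf D=\mathrm{diag}(2v/\pi,\mathbf I_d).
$$
The Hermite expansion of the norm gives $\mathrm{Cov}(|\mathbf O(0)|,|\mathbf O(x)|)=\sum_{k\ge1}c_k^2e^{-kx}$, with $c_1^2=4/(3\pi)$ and $\sum_kc_k^2=3-8/\pi$. The stated bounds on $v$ follow.

Since $\int_w^\Delta|g'|\le2(w\vee\delta)^{-1/2}$, each coordinate of $\boldsymbol\zeta_j$ is a $2\sqrt{1+L}$-Lipschitz function of the underlying Brownian path in the Cameron–Martin norm. By Gaussian concentration, all moments of $L^{-1/2}\bar{\boldsymbol\zeta}_j$ are bounded. In particular $L^{-1}\mathrm{Cov}(\boldsymbol\zeta_j)\to\mathbf D$.

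The sum in (6.7) is a martingale with second moment $O(mL)$, which proves the rate. Note that $\psi\sim\sqrt{2/\pi}\,L$ and $\boldsymbol\Phi\mathbf D\boldsymbol\Phi^\top=(2/\pi)\mathbf V$. By (6.5), $\bar{\mathbf V}$ may be computed at the times $\sigma_j$. For $m=1$, the limit law follows from the independence of $\boldsymbol\zeta_1$ and $\mathcal F_{\sigma_1}$.

In the other case, let $\phi_n$ be the characteristic function of $\bar{\boldsymbol\zeta}_1/\sqrt{mL}$. Then $m\log\phi_n(\boldsymbol\theta)\to-\boldsymbol\theta^\top\mathbf D\boldsymbol\theta/2$ locally uniformly. Along subsequences with bounded $m$ this is the limit above, and for $m\to\infty$ it follows from Taylor's formula. Successive conditioning gives
$$
E\,\frac{\exp\{i\boldsymbol\theta^\top\sum_j\boldsymbol\Phi(\sigma_j)\bar{\boldsymbol\zeta}_j/\sqrt{mL}\}}{\prod_j\phi_n(\boldsymbol\Phi(\sigma_j)^\top\boldsymbol\theta)}=1 .
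$$
The denominator is bounded away from zero and converges in probability to $\exp\{-\boldsymbol\theta^\top(\lim\bar{\mathbf V})\boldsymbol\theta/\pi\}$. The limit law follows. ■

**Proof of Theorem 4.1.** Fix $i$ and drop it from the notation for the trades. By Lemma 6.1, the average of $\omega_T(X_k)^2$ over the liquid assets is $O_P(1)$. With (6.1) and the bounds of Step 2, this gives
$$
(m\psi)^{-1}\sum_j|\boldsymbol\xi_j|=O_P(\sqrt{p_1\ell}).
$$
By Assumption 2, uniformly in $j$,
$$
\|\widehat{\boldsymbol\Lambda}(\tilde\tau_j)^+\widehat{\mathbf B}_1^+-\mathbf H^{-\top}\boldsymbol\Lambda(\tau_j)^{-1}\mathbf B_1^+\|=O_P\{p_1^{-1/2}(\varpi_n+h^\alpha)\}.
$$
Replacing the first matrix by the second therefore changes $\widehat{\boldsymbol\beta}_i$ by $O_P\{\sqrt\ell(\varpi_n+h^\alpha)\}$. Moreover $\sqrt\ell\,h^\alpha=o\{(mL)^{-1/2}\}$.

Since $\|\mathbf B_1^+\|\le\sqrt{M/p_1}$, Step 2 applies to $\sum_j\boldsymbol\Lambda(\tau_j)^{-1}\mathbf B_1^+\boldsymbol\xi_j$, with the root mean square of the moduli $\omega_T(X_k)$ in place of $\omega_T(\mathbf X)$. Observation errors again contribute $O_P(\sqrt m)$.

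Applied to the efficient liquid prices, $\mathbf B_1^+$ gives $\mathbf F^*+\mathbf E^*$. Here $\mathbf F^*$ is $\mathbf F$ plus a process with bounded drift and no martingale part, and $\mathbf E^*$ is a martingale with spot volatility at most $(M^2/p_1)\mathbf I$. By Lemma 6.1, $\mathbf E^*$ contributes $O_P(\sqrt{\ell/p_1})$ to $\widehat{\boldsymbol\beta}_i$.

For the pair $(\mathbf F^*,X_i)$ we have $\mathbf a(t)=\boldsymbol\Lambda(t)\boldsymbol\beta_i\gamma_{ii}(t)^{-1/2}$. By (6.5), we may replace $\boldsymbol\Lambda(\tau_j)^{-1}$ by $\boldsymbol\Lambda(\sigma_j)^{-1}$. Then (6.6) and the martingale bound give
$$
\frac1{m\psi}\sum_j\boldsymbol\Lambda(\tau_j)^{-1}\boldsymbol\xi_j^0=w_i\boldsymbol\beta_i+O_P\{(mL)^{-1/2}\}.
$$
Thus $\widehat{\boldsymbol\beta}_i-w_i\mathbf H^{-\top}\boldsymbol\beta_i=O_P\{(m_iL)^{-1/2}+\sqrt\ell(\varpi_n+p_1^{-1/2})\}$. The matrix $\mathbf H$ cancels in $\widehat S_{ik}$, and the result follows. ■

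**Proof of Theorem 5.1.** Given $\mathcal T$, the density of $\mathbf y$ with respect to $N(0,\mathbf I_k)$ is
$$
f(\mathbf y)=(1-\rho^2)^{-k/2}\int\exp\Big\{\frac{|\mathbf y|^2}2-\frac{|\mathbf y-\rho\mathbf x|^2}{2(1-\rho^2)}\Big\}P(d\mathbf x\mid\mathcal T).
$$
Suppose that $P(\cdot\mid\mathcal T)$ has a log-concave density $f_0$ with respect to $N(0,\mathbf I_k)$. Then $f(\mathbf y)=\int f_0(\rho\mathbf y+\sqrt{1-\rho^2}\mathbf z)\,N(0,\mathbf I_k)(d\mathbf z)$, which is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). The property passes to weak limits.

With $\kappa=\rho^2/(1-\rho^2)$, the function $f(\mathbf y)e^{\kappa|\mathbf y|^2/2}$ is a Laplace transform and hence log-convex. Therefore
$$
0\le\mathbf A:=-\nabla^2\log f\le\kappa\mathbf I .
$$
Put $\mathbf G=\nabla\log f$ and $\varphi=|\mathbf y|^2/2-\log f$. The conditional Lebesgue density of $\mathbf y$ is proportional to $e^{-\varphi}$, and $\nabla^2\varphi=\mathbf I+\mathbf A$.

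The Ornstein–Uhlenbeck equation $\rho\,\partial_\rho f=\mathbf y^\top\nabla f-\mathrm{tr}\nabla^2f$ can be written as
$$
\rho\,\partial_\rho\log f=\mathbf G^\top\nabla\varphi-\mathrm{div}\,\mathbf G .
$$
Integrate by parts twice, which is justified since $\mathbf G$ is Lipschitz and $\varphi$ is uniformly convex. We get
$$
\rho^2I(\rho)=E\{\mathrm{tr}\mathbf A^2+\mathbf G^\top(\mathbf I+\mathbf A)\mathbf G\}\le\kappa\,E\,\mathrm{tr}\mathbf A+(1+\kappa)E|\mathbf G|^2. \tag{6.8}
$$
A single integration by parts, for the fields $\mathbf G$ and $\mathbf y$ respectively, gives
$$
E(|\mathbf G|^2-\mathrm{tr}\mathbf A\mid\mathcal T)=E(\mathbf y^\top\mathbf G\mid\mathcal T)=E(|\mathbf y|^2\mid\mathcal T)-k .
$$
Unconditionally $\mathbf y$ is standard normal, so $E|\mathbf G|^2=E\,\mathrm{tr}\mathbf A$.

The inequality of Brascamp and Lieb (1976) bounds the covariance matrix by the mean of $(\nabla^2\varphi)^{-1}$. Hence
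$$
\mathrm{Cov}(\mathbf y\mid\mathcal T)\le E\{(\mathbf I+\mathbf A)^{-1}\mid\mathcal T\}\le\mathbf I-\frac{E(\mathbf A\mid\mathcal T)}{1+\kappa}.
$$
By the law of total variance, $k-E\,\mathrm{tr}\,\mathrm{Cov}(\mathbf y\mid\mathcal T)=\rho^2N$. Thus $E\,\mathrm{tr}\mathbf A\le(1+\kappa)\rho^2N=\kappa N$. Substituting in (6.8) proves the upper bound for $\rho\ne0$. At $\rho=0$ the score is $\bar{\mathbf x}^\top\mathbf y$ with $\bar{\mathbf x}=E(\mathbf x\mid\mathcal T)$, so $I(0)=N$.

Given $\mathcal T$, the statistic $\bar{\mathbf x}^\top\mathbf y$ has mean $\rho|\bar{\mathbf x}|^2$ and variance at most $|\bar{\mathbf x}|^2$. The conditional Cramér–Rao inequality gives $I(\rho)\ge N$.

Finally, let $\bar N\ge N$ be positive and put $\varepsilon=\min(1/2,\bar N^{-1/4})$. Take the prior on $[-\varepsilon,\varepsilon]$ proportional to $\cos^2\{\pi\rho/(2\varepsilon)\}$. By the van Trees inequality (Gill and Levit, 1995), its Bayes risk is at least
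$$
\{\bar N(1+5\varepsilon^2)+\pi^2/\varepsilon^2\}^{-1}\ge(\bar N+15\sqrt{\bar N}+40)^{-1}. \tag{6.9}
$$
Letting $\bar N\downarrow N$ completes the proof. ■

We next verify that the benchmark record $\mathcal T=(\tau_j,s_j)_{j\le m}$ is log-concave. Given $\mathcal T$, take finitely many times that include the $\tau_j$. The joint density of the values of $Z$ not fixed by $\mathcal T$ is a product of killed heat kernels, first-passage densities and free heat kernels.

A killed kernel is the Gaussian kernel times the probability that a Brownian bridge stays in an interval. This probability is log-concave in the endpoints by Prékopa's theorem. A first-passage density is a limit of multiples of killed kernels. The conditional law is therefore the Gaussian law, conditioned on the values $Z(\tau_j)$ and multiplied by a log-concave function. It is a weak limit of the kind in Definition 2. By Prékopa's theorem again, this property is preserved when we adjoin independent Gaussian variables and take standardized linear images.

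**Lemma 6.2.** *Let a standard Brownian motion $Z$ leave $(-c,c)$ at time $D$, and put $\phi_D(u)=E\{c-Z(D-u)\mid D,\,Z(D)=c\}$. For $0<u<D$,*
$$
0\le\phi_D'(u)\le\sqrt{2/(\pi u)}+2c/D .
$$

**Proof.** By scaling, take $c=1$. Let $p(t,y)$ be the density of $1-Z(t)$ killed outside $(0,2)$. Let $f(u,y)$ be the density of leaving $(0,2)$ through $0$ at time $u$, starting from $y$. Then
$$
\phi_D(u)=\frac{\int_0^2y\,p(D-u,y)f(u,y)dy}{f(D,1)} .
$$
Both kernels solve the heat equation and vanish at $y=0$ and $y=2$. Differentiate, integrate by parts, and use the symmetry of $p$ about $y=1$. This gives
$$
f(D,1)\phi_D'(u)=\int_0^1\partial_yp(D-u,y)\{f(u,y)-f(u,2-y)\}dy .
$$
The Laplace transforms in time of the two factors, at the argument $\theta^2/2$, are $\cosh(\theta y)/\cosh\theta$ and $\sinh\{\theta(1-y)\}/\sinh\theta$. The first factor is thus the density $f_1(D-u,y)$ of the exit time from $(-1,1)$, starting from $y$. The second is the density $f_2(u,y)$ of hitting $0$ before $1$, starting from $y$.

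Let $q(u,y)$ be the density of $Z(u)$ killed outside $(-1,1)$. By the Markov property and symmetry, $f(D,1)=\int_0^1q(u,y)f_1(D-u,y)dy$. Hence
$$
\phi_D'(u)=\frac{\int_0^1f_2(u,y)f_1(D-u,y)dy}{\int_0^1q(u,y)f_1(D-u,y)dy}\ge0 .
$$
Let $\varphi_u$ be the $N(0,u)$ density. Then $q(u,y)$ is $\varphi_u(y)$ times the probability that a Brownian bridge from $y$ to $0$ stays in $(-1,1)$. Likewise $f_2(u,y)$ is $(y/u)\varphi_u(y)$ times the probability that a three-dimensional Bessel bridge from $y$ to $0$ stays below $1$.

The Bessel bridge is the norm of a three-dimensional Brownian bridge from $(y,0,0)$ to $0$, and so it dominates the absolute value of the first coordinate. Thus $f_2\le(y/u)q$, and
$$
\phi_D'(u)\le u^{-1}E\{|Z(u)|\mid D,\,Z(D)=1\}\le1/u .
$$
This proves the claim for $u\ge D/2$. For $u<D/2$, the conditional mean of $Z(u)$ equals $\int_{D-u}^D\phi_D'$, which lies in $[0,2u/D]$.

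Hargé (2004) shows that a law with a log-concave density relative to a centered Gaussian law is, after centering, dominated by that Gaussian law in convex order. This passes to weak limits by uniform integrability. The conditional mean absolute deviation of $Z(u)$ is therefore at most $\sqrt{2u/\pi}$, and the claim follows. ■

**Proof of Theorem 5.2.** *Lower bound.* First keep only the liquid observations with $1\le l\le k$. Write $\epsilon_l=\rho\epsilon_l'+\sqrt{1-\rho^2}\epsilon_l''$, with independent $N(0,\eta^2)$ variables. Let $\mathbf x$ and $\mathbf y$ be the whitened versions of $\{Z(l/n)+\epsilon_l'\}_{l\le k}$ and of the observed vector. Then Theorem 5.1 applies.

Put $\bar z(t)=E\{Z(t)\mid\mathcal T\}$. The variational formula for the inverse of a sum of covariance matrices gives
$$
|E(\mathbf x\mid\mathcal T)|^2=\min_{f:\,f(0)=0}\Big[\int f'(t)^2dt+\eta^{-2}\sum_{l\le k}\{\bar z(l/n)-f(l/n)\}^2\Big]. \tag{6.10}
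$$
Let $c=m^{-1/2}$, $\delta=n^{-1/2}$ and $D_j=\tau_j-\tau_{j-1}$. By the strong Markov property, $\bar z(\tau_j-u)=Z(\tau_j)-s_j\phi_{D_j}(u)$ for $u\le D_j$, and $\bar z$ is constant after $\tau_m$. Choose $f=\bar z$, except that $f$ interpolates linearly on each interval $[\tau_j-\delta\wedge D_j,\tau_j]$.

By Lemma 6.2, the part of segment $j$ on which $f=\bar z$ contributes at most $(2/\pi)\log_+(D_j/\delta)+C(1+c^2/D_j)$. The lemma also gives
$$
\phi_{D_j}(\delta\wedge D_j)^2\le C(\delta\wedge D_j)(1+c^2/D_j).
$$
The linear part contains at most $n\delta+1$ grid points. It therefore contributes at most $C(1+c^2/D_j)$ to each term of (6.10).

Since $ED_j=c^2$ and $E(c^2/D_j)$ is a finite absolute constant, Jensen's inequality gives, for every $k$,
$$
N\le\bar N:=\frac2\pi\,m\log(1+\sqrt n/m)+Cm=\{1+o(1)\}\frac{m\log(n/m^2)}\pi .
$$
The prior in (6.9) depends only on $\bar N$. By martingale convergence of the posterior mean, the bound persists as $k\to\infty$.

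*Upper bound.* Follow the proof of Theorem 3.1 with $\mathbf U=(Z,Z^\perp)$ and the constant $\boldsymbol\Phi=(\rho,\sqrt{1-\rho^2})$. No change of measure or of time is needed. Consider the event on which:

- all durations exceed $3\Delta$;
- no reversed path is stopped before time $\Delta$;
- $\tau_m\le n$;
- $X$ oscillates by at most $C\sqrt{\log n/n}$ on every subinterval of $[0,n]$ of length $1/n$.

Its complement has probability $O(1/n)=o\{1/(mL)\}$. On this event $\xi_j^0=\boldsymbol\Phi\boldsymbol\zeta_j$ exactly, and the left side of (6.3) has second moment $O(m)$. By Step 5, the truncated estimator satisfies
$$
E(\widehat\rho-\rho)^2\le\frac{(\pi/2)(1-\rho^2)+v\rho^2+o(1)}{mL}
$$
uniformly in $\rho$. Since $v<\pi/2$ and $L\sim\frac12\log(n/m^2)$, this matches the lower bound. ■

**Proof of Proposition 5.3.** (a) Condition on the times. The record is linear, and $\bar z$ is the linear interpolation of the observed prices. Taking $f=\bar z$ in (6.10) gives $N\le m$. Now apply (6.9) with $\bar N=m$.

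(b) Reveal both prices whenever either asset trades. Until one asset has traded $m$ times, each transition of the resulting Markov chain is the exit time and place of a nondegenerate planar Brownian motion from a rectangle. Corners are hit with probability zero. On the sides, the exit law has a strictly positive density in time and place, by the parabolic Hopf lemma. The transition laws for different $\rho$ are therefore equivalent. There are fewer than $2m$ such transitions. The remaining trades involve one asset, and their conditional law does not depend on $\rho$.

(c) Changing the volatility is the same as changing the threshold, say from $c$ to $c'>c$. Let $Z'(t)=Z(t)+(c'-c)(t\wedge1)$. By the Cameron–Martin theorem, $(X,Z')$ and $(X,Z)$ have equivalent laws, because $|\rho|<1$. With positive probability, $Z$ leaves $(-c,c)$ upwards after time $1$. On this event, $Z'$ leaves $(-c',c')$ at the same time and in the same direction. Hence every set of full probability under $c'$ has positive probability under $c$. ■
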